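# Verification, Synthesis and Correction of the $c$-Partial-Order Behavior of p/t-Nets without Prescribed Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $c$-partial-order is a labeled partial order whose Hasse diagram is a union of $c$ paths. De Oliveira Oliveira (2014) solved five problems relating MSO-definable sets of $c$-partial-orders to bounded p/t-nets. His synthesis algorithms must be given a bound $b$ on the number of tokens and a bound $r$ on the multiplicity of places. We keep $c$ and remove $b$ and $r$. A given net may be unbounded, and the net to be synthesized ranges either over all bounded nets or over all nets. With the execution and the causal semantics this makes four settings. We call a setting *tame* unless it combines the causal semantics with the class of all nets.

1. **Verification:** disjointness and both inclusions between the $c$-partial-order behavior of an arbitrary net and an MSO specification are decidable, under both semantics.
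2. **Synthesis:** in all four settings it is decidable whether an MSO-definable set of $c$-partial-orders is exactly the behavior of a net. A finite list of nets exhibiting all its minimal over-approximations is computable. In the tame settings the minimal members can be identified.
3. **Semantically safest subsystem:** the problem is solvable in the tame settings.
4. **Behavioral repair:** the problem is solvable in the tame settings. In the fourth setting the existence of a repair is decidable if the given net is bounded, and undecidable in general.
5. **Synthesis from contracts:** the problem is solvable in all four settings.

## 1 Introduction

Model checking compares a system with a specification, and synthesis builds a system from one. De Oliveira Oliveira [16] combined the two for place/transition nets with partially ordered runs, using monadic second order (MSO) logic for specifications. His algorithms search among the *$(b,r)$-bounded* nets, in which no place holds more than $b$ tokens or is repeated more than $r$ times. A negative answer therefore says nothing about larger values of $b$ and $r$, and a net that is optimal for one pair of values may be beaten at the next. Trying all pairs only semi-decides whether a specification can be implemented.

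In this work we give algorithms that need neither number. We also admit unbounded nets, and we exhibit a point at which they make the theory undecidable. We begin with the ingredients of the statements.

**Nets and partial orders.** Under the *causal* semantics ($sem=cau$), a run of a net is the order generated on its events by the passing of tokens. Under the *execution* semantics ($sem=ex$), every extension of such an order is a run as well. We write $\mathcal P_{sem}(N)$ for the set of runs of $N$. Nets are unlabeled, so events are labeled by the transitions themselves.

**$c$-Partial-orders and MSO logic.** Let $T$ be a finite set of transitions and let $c\ge1$. We write $\mathcal P(c,T)$ for the set of finite $T$-labeled partial orders whose Hasse diagram is a union of at most $c$ paths, which need not be disjoint. Orders are taken up to isomorphism, and the empty order is included. An MSO sentence $\varphi$ speaks about the order and the labels, and may quantify over sets of events. Its models in $\mathcal P(c,T)$ form the set $\mathcal P(c,T,\varphi)$. We put $\mathcal P_{sem}(N,c)=\mathcal P_{sem}(N)\cap\mathcal P(c,T)$. Both $c$ and $T$ are inputs of our algorithms.

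**Settings.** A *setting* is a pair $(\mathcal K,sem)$, where $\mathcal K$ is the class $\mathsf{Bnd}$ of all bounded nets or the class $\mathsf{All}$ of all nets. The three settings other than $(\mathsf{All},cau)$ are *tame*.

A net $N$ *covers* $L\subseteq\mathcal P(c,T)$ if $L\subseteq\mathcal P_{sem}(N,c)$. A net $N\in\mathcal K$ is *minimal* for $L$ if it covers $L$ and no $N'\in\mathcal K$ satisfies $L\subseteq\mathcal P_{sem}(N',c)\subsetneq\mathcal P_{sem}(N,c)$.

### 1.1 Verification of Arbitrary p/t-Nets

**Theorem 1.1 (Verification).** *Given an MSO sentence $\varphi$, a possibly unbounded net $N$, and $sem\in\{ex,cau\}$, each of the following is decidable.*

1. $\mathcal P_{sem}(N,c)\cap\mathcal P(c,T,\varphi)=\emptyset$.
2. $\mathcal P_{sem}(N,c)\subseteq\mathcal P(c,T,\varphi)$.
3. $\mathcal P(c,T,\varphi)\subseteq\mathcal P_{sem}(N,c)$.

For bounded nets this is the verification theorem of [16]; see also Avellaneda and Morin [1]. The proof in [16] represents $\mathcal P_{sem}(N,c)$ by a finite automaton, which is impossible for general nets. For the first two items it suffices to add counters. In the third item the counters are on the wrong side of the inclusion, and the causal case needs a different argument.

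### 1.2 Synthesis from MSO Specifications

A *basis* for $L$ is a finite set $\mathcal B\subseteq\mathcal K$ of nets covering $L$ with the following property: whenever $N\in\mathcal K$ covers $L$, some $N'\in\mathcal B$ satisfies $\mathcal P_{sem}(N')\subseteq\mathcal P_{sem}(N)$. In particular, every minimal net has the same $c$-partial-order behavior as a member of $\mathcal B$.

**Theorem 1.2 (Synthesis).** *Let $\varphi$ be an MSO sentence and let $L=\mathcal P(c,T,\varphi)$.*

1. *In every setting one can compute a nonempty basis for $L$ in whose nets no place occurs more than $c$ times.*
2. *In every setting one can decide whether some $N\in\mathcal K$ satisfies $\mathcal P_{sem}(N,c)=L$, and whether some $N\in\mathcal K$ satisfies $\mathcal P_{sem}(N)=L$. Such nets can be constructed when they exist.*
3. *In every tame setting one can compute a nonempty finite list of minimal nets for $L$ that represents all $c$-partial-order behaviors of minimal nets.*

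Synthesis without prescribed bounds is well established for semantics in which a place can only forbid runs. Darondeau [7] and Caillaud, Darondeau, Hélouët and Lesventes [6] treat firing sequences. Bergenthum, Desel, Mauser and Lorenz [2] treat executions specified by terms. In these works the admissible places, or *regions*, form a finitely generated cone, and its generators form the best net. We use the same cone.

Under the causal semantics that argument fails, because a place can also create runs. Suppose that $s$ and $t$ can each fire once, independently. Add a place with one initial token, to which $s$ adds a token and from which $t$ takes one. This place forbids nothing, but it creates the causal run $s<t$.

Causal synthesis was developed by de Oliveira Oliveira [15–18] for bounded nets. To our knowledge, those works do not eliminate $b$ and $r$, and the causal case of Theorem 1.2 is new even for $\mathcal K=\mathsf{Bnd}$. Our main new tool is Lemma 5.1. It splits the places of any covering net into pieces from a fixed finite set, without gaining a run and without losing a specified one.

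### 1.3 Semantically Safest Subsystem

This problem, introduced in [16], asks for a net that retains the safe runs of a given net and a minimal set of its other runs.

**Theorem 1.3 (Safest Subsystem).** *In every tame setting, given a possibly unbounded net $N$ and an MSO sentence $\varphi$, one can decide whether there is $N'\in\mathcal K$ such that*

1. *$N'$ is minimal for $\mathcal P(c,T,\varphi)\cap\mathcal P_{sem}(N,c)$, and*
2. *$\mathcal P_{sem}(N',c)\subseteq\mathcal P_{sem}(N,c)$.*

*Such a net can be constructed when it exists, and it always exists if $N\in\mathcal K$.*

Thus the safest subsystem of a bounded net can be chosen optimally among all bounded nets, rather than among those that respect the original $b$ and $r$.

### 1.4 Behavioral Repair

The next notion was adapted to nets in [16] from work of von Essen and Jobstmann [8]. A *repair* of $(N,\varphi,\psi)$ is a net $N'\in\mathcal K$ that is minimal for $\mathcal P(c,T,\varphi)\cap\mathcal P_{sem}(N,c)$ and satisfies $\mathcal P_{sem}(N',c)\subseteq\mathcal P(c,T,\psi)$.

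**Theorem 1.4 (Behavioral Repair).** *Let $N$ be a net and let $\varphi,\psi$ be MSO sentences.*

1. *In every tame setting one can decide whether a repair exists, and construct one if so. The net $N$ may be unbounded.*
2. *In the setting $(\mathsf{All},cau)$ the existence of a repair is decidable if $N$ is bounded.*
3. *In the setting $(\mathsf{All},cau)$ there are a fixed unbounded net $N$ and a fixed $\psi$ such that, for $c=11$, it is undecidable whether $(N,\varphi,\psi)$ has a repair.*

### 1.5 Synthesis from Partial Order Contracts

**Theorem 1.5 (Contracts).** *In every setting, given MSO sentences $\varphi^{yes}$ and $\varphi^{no}$, one can decide whether some $N\in\mathcal K$ satisfies*
$$\mathcal P(c,T,\varphi^{yes})\subseteq\mathcal P_{sem}(N,c)\quad\text{and}\quad\mathcal P(c,T,\varphi^{no})\cap\mathcal P_{sem}(N,c)=\emptyset .$$
*Such a net can be constructed when it exists.*

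The closest earlier results are the $(b,r)$-bounded version in [16], and Darondeau's construction of pure unbounded nets between two regular word languages [7].

## 2 p/t-Nets and a Cut Condition for their Runs

A *place* is a vector $p=(p_0,\check p,\hat p)\in\mathbb N^d$, where $d=1+2|T|$. It starts with $p_0$ tokens. Firing a transition $t$ requires and removes $\hat p(t)$ tokens, and then adds $\check p(t)$ tokens. A *net* is a finite multiset of places, whose copies are treated as distinct. As in [16], every transition must take from some place and put into some place. A net is *bounded* if it has finitely many reachable markings.

Let $\ell=(V,<,l)$ be a labeled partial order and let $E$ be its set of Hasse edges. We write $\check p(v)$ and $\hat p(v)$ for $\check p(l(v))$ and $\hat p(l(v))$, and extend both additively to sets of events. The *tokens* of $p$ are its $p_0$ initial tokens, together with $\check p(u)$ tokens produced by each event $u$. Each event $v$ has $\hat p(v)$ *demands*.

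A *$p$-matching* assigns distinct tokens to all demands, so that each demand of $v$ receives an initial token or a token produced by some $u<v$. It *uses* $(u,v)$ if a token of $u$ is assigned to $v$. We say that $p$ *carries* $F\subseteq E$ if some $p$-matching uses every edge of $F$.

A process in the sense of Goltz and Reisig [9] consists of one assignment of tokens to demands for each place, such that the used pairs form an acyclic relation. Its causal order is the transitive closure of that relation. A subrelation of $<$ has transitive closure $<$ exactly when it contains $E$. The semantics of [16] can therefore be stated as follows.

- $\ell\in\mathcal P_{ex}(N)$ if and only if every place of $N$ carries $\emptyset$.
- $\ell\in\mathcal P_{cau}(N)$ if and only if $E=\bigcup_{p\in N}F_p$, where each $p$ carries $F_p$.

Both sets are closed under deleting a maximal event.

For a down-set $D\subseteq V$, let $D^+$ be the set of events all of whose strict predecessors lie in $D$. Thus $D^+\setminus D$ is the antichain of minimal elements of $V\setminus D$. Define the *cut* and the *slack* of $D$ by
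$$\delta(D)=\{(u,v)\in E: u\in D,\ v\notin D^+\},\qquad s_p(D)=p_0+\check p(D)-\hat p(D^+).$$
Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the sets of Hasse edges entering and leaving $v$.

**Lemma 2.1 (Cut Condition).** *A place $p$ carries $F$ if and only if, for all events $v$ and all down-sets $D$,*
$$|F\cap\mathrm{out}(v)|\le\check p(v),\qquad |F\cap\mathrm{in}(v)|\le\hat p(v),\qquad |F\cap\delta(D)|\le s_p(D).$$

*Proof.* The first two conditions are necessary, so assume them. For each $(u,v)\in F$, reserve a token of $u$ for a demand of $v$. Then $p$ carries $F$ if and only if the remaining demands can be matched with remaining tokens.

For $S\subseteq V$, let ${\downarrow}S$ be the set of strict predecessors of members of $S$. By Hall's marriage theorem, the matching exists if and only if, for every $S$, the number of remaining demands of $S$ is at most $p_0$ plus the number of remaining tokens of ${\downarrow}S$.

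We have $S\subseteq({\downarrow}S)^+$ and ${\downarrow}(D^+)\subseteq D$. It is therefore equivalent to compare the demands of $D^+$ with the tokens of $D$, for every down-set $D$. This comparison reads
$$s_p(D)\ \ge\ |\{(u,v)\in F:u\in D\}|-|\{(u,v)\in F:v\in D^+\}|.$$
An edge with target in $D^+$ has its source in $D$, so the right side is $|F\cap\delta(D)|$. $\square$

For $F=\emptyset$ this is the characterization of executions due to Kiehn and Vogler [12, 20].

Each condition of Lemma 2.1 has the form
$$|F\cap X|\le\mathbf a\cdot p,$$
where $\mathbf a\in\mathbb Z^d$ and $X\subseteq E$ do not depend on $p$. We call these pairs $(\mathbf a,X)$ the *tests* of $\ell$. Those coming from the first two conditions are *degree tests*.

A path enters or leaves an event at most once, and leaves a down-set at most once. Hence:

$$\text{Each path contains at most one edge of }X.\quad\text{If }\ell\in\mathcal P(c,T),\text{ then }|X|\le c.\tag{1}$$

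For example, let $Z$ be the place with $c^2+c$ initial tokens for which every transition takes $c$ tokens and puts $c$ tokens. Antichains of a $c$-partial-order have at most $c$ elements, so $s_Z(D)\ge c$. By (1), $Z$ carries all edges of every $c$-partial-order. The bounded net $\{Z\}$ therefore covers $\mathcal P(c,T)$ under both semantics.

## 3 Regular and Counter Languages of Partial Orders

We use a simplified form of the slice decompositions of [15, 16]. Let $\Sigma$ be the set of pairs $(t,I)$ with $t\in T$ and $\emptyset\ne I\subseteq\{1,\dots,c\}$. In a word $w\in\Sigma^*$, for each $k$, draw an arc from every position containing $k$ to the next such position. Let $po(w)$ be the labeled order generated by these arcs.

The orders $po(w)$ are exactly the members of $\mathcal P(c,T)$. Indeed, a path cover together with a linear extension gives a word. Conversely, every Hasse edge of $po(w)$ is an arc, and replacing the other arcs by Hasse paths turns the $c$ sequences of arcs into a path cover.

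A *vector addition system with states* (VASS) is a finite automaton, possibly with $\varepsilon$-moves, whose transitions add integer vectors to counters. The counters start at zero and must stay nonnegative. Acceptance is by final state. We call $L\subseteq\mathcal P(c,T)$ *regular* if $\{w:po(w)\in L\}$ is regular, and a *counter language* if this set is accepted by a VASS. Such sets are always given by the corresponding machines.

We use the following classical results.

- MSO-definable word languages are exactly the regular ones, effectively [5].
- Emptiness of VASS languages and boundedness of nets are decidable [11].
- Reachability of a given configuration of a VASS is decidable [13].
- The solutions in $\mathbb N^k$ of a finite system of homogeneous integer linear inequalities form a monoid with a computable finite generating set [19, §16.4].

The order and the Hasse relation of $po(w)$ are MSO-definable in $w$. An arc is determined by its source and an index $k$, so a set of Hasse edges can be coded by $c$ sets of positions. In particular, $\mathcal P(c,T,\varphi)$ is effectively regular. Regular sets are closed under complement in $\mathcal P(c,T)$, and the intersection of a counter language with a regular set is a counter language.

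**Lemma 3.1 (Expressibility).** *For every net $N$, the set $\mathcal P_{sem}(N,c)$ is effectively a counter language. If $N$ is bounded, it is effectively regular.*

The bounded case is in [15, 16]. The idea of routing tokens along the diagram is taken from the flows used there; see also [3].

*Proof.* For each position $v$ and place $p$, the VASS guesses numbers $g_p(v)\le\check p(v)$ and $h_p(v)\le\hat p(v)$. Its finite control checks that
$$g_p(v)=\check p(v)-|F_p\cap\mathrm{out}(v)|,\qquad h_p(v)=\hat p(v)-|F_p\cap\mathrm{in}(v)|$$
for some sets $F_p\subseteq E$. These sets must be empty if $sem=ex$, and must cover $E$ if $sem=cau$. This is an MSO condition on the annotated word. It remains to check that the residual demands $h_p$ can be matched with the initial tokens and the residual tokens $g_p$.

Use counters $(p,k)$ for $0\le k\le c$, and begin by loading $(p,0)$ with $p_0$. At a position $v$ with letter $(t,I)$, do the following in order for each $p$.

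1. Remove a total of $h_p(v)$ tokens from the counters $(p,k)$ with $k\in I\cup\{0\}$.
2. Add $g_p(v)$ tokens to a counter $(p,k)$ with $k\in I$.
3. Redistribute tokens freely among the counters $(p,k)$ with $k\in I$, using $\varepsilon$-moves.

An initial token can be consumed anywhere. A token produced at $u$ can travel along any sequence of arcs, and only along arcs. It can therefore be consumed precisely at the positions $v>u$. So the counters can be kept nonnegative if and only if the residual matchings exist.

In an accepting run, $w$ spells a firing sequence of $N$. After a prefix, the counters of $p$ sum to the current marking of $p$ minus the number of edges of $F_p$ leaving the prefix. If $N$ is bounded, we compute its bound and store the counters in the finite control. $\square$

## 4 Feasible Places and Inclusion Tests

A place $p$ is *feasible* for $L$ if $s_p(D)\ge0$ for every $\ell\in L$ and every down-set $D$ of $\ell$. The feasible places form a submonoid $\mathcal R(L)$ of $\mathbb N^d$. By Lemma 2.1, $L\subseteq\mathcal P_{ex}(N)$ if and only if all places of $N$ lie in $\mathcal R(L)$.

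**Proposition 4.1.** *Let the transitions of a VASS have weights in $\mathbb Z^d$, and let $W$ be the set of total weights of accepting runs. Then*
$$W^\circ=\{p\in\mathbb N^d:\mathbf a\cdot p\ge0\text{ for all }\mathbf a\in W\}$$
*has decidable membership and a computable finite generating set.*

The proof is in the appendix.

**Lemma 4.2.** *If $L$ is a counter language, then $\mathcal R(L)$ has decidable membership and a computable finite generating set.*

*Proof.* Consider the words $w$ with $po(w)\in L$ in which a down-set $D$ and the set $D^+$ are marked. Correctness of the marking is an MSO property, so a VASS accepts these marked words. Write $s_p(D)=\mathbf a\cdot p$. The vector $\mathbf a$ is the unit vector for $p_0$ plus a sum of contributions of the individual marked letters. Apply Proposition 4.1 with these weights. $\square$

**Lemma 4.3 (Inclusion Tests).** *Let $N$ be an arbitrary net. The inclusion $L\subseteq U$ is decidable in each of the following cases.*

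- (a) *$L$ is a counter language and $U$ is regular.*
- (b) *$L$ is a counter language and $U=\mathcal P_{ex}(N,c)$.*
- (c) *$L$ is regular and $U=\mathcal P_{cau}(N,c)$.*

*Proof.* Case (a) is emptiness of the counter language $L\setminus U$. Case (b) follows from Lemma 4.2.

For (c), first check that all places of $N$ are feasible for $L$, and answer no otherwise. Fix $p\in N$. Take a finite automaton for the marked words of Lemma 4.2 in which every state lies on an accepting path. Give its transitions integer weights so that an accepting path has weight $s_p(D)-p_0$.

This automaton has no negative cycle, since pumping one would contradict feasibility. Hence every path has weight at least $-M$, where $M$ is the number of states times the largest absolute weight of a transition. On an accepting path with $s_p(D)<c$, every prefix therefore has weight in $[-M,M+c]$. A finite automaton can track such weights. So, for each $j<c$, the set $R_{p,j}$ of marked words with $s_p(D)=j$ is effectively regular.

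By (1), a slack of at least $c$ imposes no constraint. For $po(w)\in L$, Lemma 2.1 thus shows that $po(w)\in\mathcal P_{cau}(N)$ if and only if there are sets $F_p$ covering $E$ such that

- each $F_p$ passes the degree tests for $p$, and
- whenever $w$ marked with $D$ and $D^+$ belongs to $R_{p,j}$, we have $|F_p\cap\delta(D)|\le j$.

This is an MSO property of $w$. Hence $L\cap\mathcal P_{cau}(N,c)$ is effectively regular, and we can compare it with $L$. $\square$

## 5 A Finite Basis for the Covering Nets

We use two operations on nets. *Splitting* replaces one occurrence of a place $p=q+q'$ by the two places $q,q'\in\mathbb N^d$. *Thinning* deletes one copy of a place that occurs at least twice. Both preserve the requirement that each transition has an input and an output place.

Neither operation adds a run, under either semantics. For splitting, the disjoint union of a $q$-matching and a $q'$-matching is a $p$-matching that uses the same pairs. For thinning, the deleted copy can imitate a remaining copy.

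Both operations also preserve boundedness. A firing sequence of the split net is a firing sequence of the original net, and along it the markings of $q$ and $q'$ add up to that of $p$. Thinning does not change the firing sequences.

**Lemma 5.1 (Finite Basis).** *Let $L\subseteq\mathcal P(c,T)$, let $H$ be a finite generating set of $\mathcal R(L)$, and put*
$$Q=\Big\{\sum_{h\in H}\lambda_hh\ :\ \lambda_h\in\{0,\dots,c\}\Big\}.$$
*Every net that covers $L$ can be transformed, by splitting and thinning, into a net that covers $L$, has all its places in $Q$, and contains each place at most $c$ times. This holds under both semantics.*

*Proof.* Let $N$ cover $L$. Each place $p$ of $N$ is feasible, so we can write $p=\sum_h\lambda_hh$ with $\lambda_h\in\mathbb N$. Split $p$ into
$$\bar p=\sum_h\min(\lambda_h,c)\,h$$
and $\max(\lambda_h-c,0)$ copies of each $h$. All resulting places lie in $Q$. Then thin every place that occurs more than $c$ times down to $c$ copies. All members of $Q$ are feasible, which settles the execution semantics.

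For the causal semantics, fix $\ell\in L$ and sets $F_p$ that cover its Hasse edges and are carried by the places of $N$. Every feasible place $q$ satisfies $\mathbf a\cdot q\ge0$ for every test $(\mathbf a,X)$ of $\ell$.

*The splitting retains $\ell$.* We claim that $\bar p$ carries $F_p$. Let $(\mathbf a,X)$ be a test. If some $h$ has $\lambda_h>c$ and $\mathbf a\cdot h\ge1$, then $\mathbf a\cdot\bar p\ge c\ge|X|$ by (1). Otherwise $\mathbf a\cdot\bar p=\mathbf a\cdot p\ge|F_p\cap X|$. This proves the claim. The additional copies of generators carry $\emptyset$.

*The thinning retains $\ell$.* Suppose that $q$ occurs more than $c$ times, and let $F$ be the union of the sets carried by its copies. Then $\mathbf a\cdot q\ge1$ for every test $(\mathbf a,X)$ with $F\cap X\ne\emptyset$. Cover the Hasse diagram by $c$ paths, and let $F^k$ consist of the edges of $F$ on the $k$-th path. By (1), $|F^k\cap X|\le1$ for every test. Hence $q$ carries each $F^k$, and $c$ copies of $q$ together carry $F$. $\square$

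## 6 Counter Machines and Causal Repair

In this section $c=11$ and $sem=cau$.

**Lemma 6.1.** *There are a net $N$ and a sentence $\psi$ with the following property. From a two-counter machine $\mathcal M$ one can compute a sentence $\varphi$ such that $\mathcal M$ does not halt from zero counters if and only if some net $N'$ satisfies*
$$\mathcal P(c,T,\varphi)\cap\mathcal P_{cau}(N,c)\ \subseteq\ \mathcal P_{cau}(N',c)\ \subseteq\ \mathcal P(c,T,\psi).\tag{2}$$

As in Jančar's reductions [10], we let a net cheat on zero tests and make the comparison detect the absence of cheating. Here the Hasse diagram will have one edge more than a certain net can carry, unless a tested counter has a token to spare.

*Proof.* **The orders.** An *instruction word* has the form $\sigma=\sigma_1\,\mathsf{zero}_{i_1}\cdots\sigma_n\,\mathsf{zero}_{i_n}$. Here $n\ge1$, each $i_j\in\{1,2\}$, and each $\sigma_j$ is a word over the *updates* $\mathsf{inc}_1,\mathsf{dec}_1,\mathsf{inc}_2,\mathsf{dec}_2$. The word is *valid* if no counter becomes negative. It is *honest* if, in addition, counter $i$ is zero at every $\mathsf{zero}_i$.

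The order $\ell(\sigma)$ has one event for each update, an event $b_0$, and events $a_j,b_j,f_j,g_j,u_j,v_j,u'_j,v'_j$ for $1\le j\le n$. It is generated by three kinds of edges.

- *Chain edges* form a path from $b_{j-1}$ to $a_j$ through the updates of $\sigma_j$.
- *Frame edges* are $a_j\to u_j\to f_j\to b_j$ and $a_j\to g_j\to v_j\to b_j$, and, for $j<n$, also $a_j\to u'_{j+1}$ and $v'_j\to b_{j+1}$.
- *Fence edges* form the zigzag
$$u'_1\to v_1\leftarrow u_1\to v'_1\leftarrow u'_2\to v_2\leftarrow u_2\to\cdots\leftarrow u_n\to v'_n .$$

Updates are labeled by their letters. The events $f_j,g_j,u_j,v_j$ have labels $f^i,g^i,u^i,v^i$, where $i=i_j$. The two ends $u'_1$ and $v'_n$ of the fence have labels $\mathsf{first}$ and $\mathsf{last}$. The other events have labels $a,b,u',v'$. Let $\ell^-(\sigma)$ be defined in the same way, but without the edge $u'_1\to v_1$.

All listed edges are Hasse edges. Each chain or frame edge has a source of out-degree one or a target of in-degree one. For the fence, the in-neighbors of each $v_j$ are pairwise incomparable, and so are those of each $v'_j$.

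Eleven paths cover either diagram:

- Three paths follow all chain edges, and pass from $a_j$ to $b_j$ through $u_jf_j$, $g_jv_j$ and $u_jv_j$ respectively.
- The routes from $a_j$ to $b_{j+1}$ through $u'_{j+1}v_{j+1}$, $u'_{j+1}v'_j$ and $u_jv'_j$ need three paths for odd $j$ and three for even $j$.
- Two more paths cover the ends of the fence.

If $\sigma$ ranges over a regular set, the orders $\ell(\sigma)$ form an effectively MSO-definable set, and so do the orders $\ell^-(\sigma)$. The sentence says that the updates and the events labeled $a,u^i,f^i,b$ form a Hasse path of the required form, encoding a word of the set. It then specifies the remaining events and edges by first-order conditions on the Hasse relation.

**The nets.** For $i=1,2$, the place $C_i$ is initially empty. It receives one token from each of $\mathsf{inc}_i,u^i,g^i$, and loses one to each of $\mathsf{dec}_i,f^i,v^i$. If $\sigma$ is valid, $C_i$ has a matching in both orders: pass tokens along $u_j\to f_j$ and $g_j\to v_j$, and from increments to later decrements. If $\sigma$ is not valid, some $C_i$ has no matching. So the net
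$$N=\{C_1,C_2,Z\}$$
has $\ell(\sigma)$ as a causal run exactly when $\sigma$ is valid, and the same holds for $\ell^-(\sigma)$.

We define two more places.

- $A$ has $c^2+2c$ initial tokens, and every transition takes $c$. The transition $\mathsf{first}$ puts none, the transitions $u^1,u^2,u'$ put one, and all others put $3c$.
- $B$ has $c^2+c$ initial tokens, and every transition puts $c$. The transition $\mathsf{last}$ takes none, the transitions $v^1,v^2,v'$ take one, and all others take $c$.

Both places have slack at least $c$ at every down-set $D$ of our orders. Indeed, $D^+\setminus D$ takes at most $c^2$ tokens. No event has a negative effect on $B$. For $A$, the event $u'_1$ loses $c$ tokens, and the losses at $u_j$ and $u'_{j+1}$ are paid for by their predecessor $a_j$. Hence only degree tests constrain $A$ and $B$. Put $N^\circ=\{C_1,C_2,A,B\}$.

**Claim.** *For valid $\sigma$, the order $\ell^-(\sigma)$ is a causal run of $N^\circ$. The order $\ell(\sigma)$ is a causal run of $N^\circ$ if and only if $\sigma$ is not honest.*

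Suppose that $\sigma$ is honest. By the degree tests, $C_i$ can carry a fence edge only if it is $(u_j,v_j)$ with $i_j=i$. This edge lies in $\delta(D)$ for $D=\{e:e\le u_j\}$. Since the counter is zero and $f_j\in D^+$, we have $s_{C_i}(D)=0$. So $C_i$ carries no fence edge. Together, $A$ and $B$ carry at most one fence edge per inner vertex of the fence. There are $4n-2$ inner vertices and $4n-1$ edges, so $\ell(\sigma)$ is not a causal run.

Suppose that counter $i_j$ is positive at the $j$-th test. Then $C_{i_j}$ carries $(u_j,v_j)$: the event $f_j$ consumes a token already present at $a_j$, and the token of $g_j$ replaces that token afterwards.

Thus, in this case and in $\ell^-(\sigma)$, one fence edge is already carried or absent. Its removal leaves two pieces, each containing one end of the fence. Charge each remaining fence edge to its endpoint farther from that end. Give the edge to $A$ if this endpoint is its source, and to $B$ otherwise. Give the edges $u_j\to f_j$ to $B$, and all other chain and frame edges to $A$. All degree tests hold, which proves the claim.

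**The reduction.** Let $S_{\mathcal M}$ be the regular set of words labeling control paths of $\mathcal M$ from its initial state to its halting state. We may assume that all these words begin with $(\mathsf{inc}_1\mathsf{dec}_1)^c(\mathsf{inc}_2\mathsf{dec}_2)^c$ and end with a zero test. Then $\mathcal M$ halts if and only if $S_{\mathcal M}$ contains an honest word.

Let $\varphi$ define all the orders $\ell^-(\sigma)$, together with the orders $\ell(\sigma)$ for $\sigma\in S_{\mathcal M}$. Let $\neg\psi$ define the orders $\ell(\sigma)$ for which $\sigma$ is honest and no counter exceeds $c+1$. These words form a regular set that does not depend on $\mathcal M$.

If $\mathcal M$ does not halt, the claim shows that $N^\circ$ satisfies (2).

Now let $\sigma\in S_{\mathcal M}$ be honest, and let $N'$ satisfy the first inclusion of (2). Obtain $\sigma'$ from $\sigma$ by erasing every update that moves its counter to or from a value above $c+1$. A counter value $x$ in $\sigma$ becomes $\min(x,c+1)$ in $\sigma'$, so $\ell(\sigma')\models\neg\psi$. We show that $\ell(\sigma')\in\mathcal P_{cau}(N')$, which refutes the second inclusion.

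We need one observation about erasing updates. A down-set $D$ is determined by the antichain $D^+\setminus D$, and every antichain arises in this way. If the antichain survives the erasure, it also determines a down-set $D'$ of the smaller order. Then $D'$ and $D'^+$ are the restrictions of $D$ and $D^+$. Hence $s_p(D)-s_p(D')$ is the total effect on $p$ of the erased events in $D$.

Fix $p\in N'$. For every valid word $\tau$, the order $\ell(\tau)$ extends the run $\ell^-(\tau)$ of $N'$, so $p$ has nonnegative slacks on $\ell(\tau)$. Let $\alpha_i$ be the effect of $\mathsf{inc}_i$ on $p$, and let $\beta_i$ be the effect of $\mathsf{inc}_i\mathsf{dec}_i$. Both sequences can be repeated arbitrarily often in valid words, so $\alpha_i,\beta_i\ge0$.

The updates in a down-set $D$ of $\ell(\tau)$ form a prefix of the updates of $\tau$. Let $x_i$ be the value of counter $i$ after this prefix, and let $y_i$ be its number of decrements in the prefix. For valid $\tau$ we have
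$$s_p(D)\ \ge\ \sum_{i=1,2}\big(\alpha_i\max(x_i-1,0)+\beta_iy_i\big).\tag{3}$$
To see this, keep one $\mathsf{inc}_i$ in $D$ for each $i$ with $x_i\ge1$, keep the update in $D^+\setminus D$ if there is one, and erase all other updates. The resulting word is valid, so the new slack is nonnegative. The slack has dropped by exactly the right side of (3).

Let $D'$ be a down-set of $\ell(\sigma')$. Let $D$ be the down-set of $\ell(\sigma)$ with the same antichain, and let $x_1,x_2$ be its counter values. If $e_i$ decrements of counter $i$ were erased from $D$, then
$$s_p(D)-s_p(D')=\sum_{i=1,2}\big(\alpha_i\max(x_i-c-1,0)+\beta_ie_i\big).$$
If this difference is not zero, one of the following holds for some $i$.

- $\alpha_i\ge1$, and counter $i$ has value $c+1$ at $D'$.
- $\beta_i\ge1$ and $e_i\ge1$. Then $D'$ contains the $c$ initial decrements of counter $i$, since they precede every erased event.

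In both cases (3), applied to $D'$, gives $s_p(D')\ge c$. Therefore
$$s_p(D')\ge\min(c,s_p(D)).\tag{4}$$

Since $\ell(\sigma)\in\mathcal P_{cau}(N')$, its edges are covered by sets $F_p$ carried by the places of $N'$. The orders $\ell(\sigma)$ and $\ell(\sigma')$ have the same frame and fence edges. A chain edge is the only edge leaving its source and the only edge entering its target. It therefore lies in no cut and shares no test with another edge. In particular, $\delta(D')=\delta(D)$.

By (1) and (4), each $p$ carries the frame and fence edges of $F_p$ in $\ell(\sigma')$. Finally, every chain edge of $\ell(\sigma')$ is also a Hasse edge of $\ell^-(\sigma')\in\mathcal P_{cau}(N')$. So some place of $N'$ passes its two degree tests, and that place can carry it in addition to its other edges. Thus $\ell(\sigma')\in\mathcal P_{cau}(N')$. $\square$

## 7 Proofs of the Main Results

The synthesis and correction algorithms all follow from one lemma, the counterpart of the separation lemma of [16].

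**Lemma 7.1 (Separation).** *Let $L\subseteq\mathcal P(c,T)$ be a counter language. Let $U$ be regular, or equal to $\mathcal P_{sem}(N_0,c)$ for a given net $N_0$. Assume that the setting is tame, or that both $L$ and $U$ are given as regular sets.*

1. *One can compute a nonempty basis for $L$ with place multiplicities at most $c$.*
2. *One can decide whether some $N\in\mathcal K$ satisfies $L\subseteq\mathcal P_{sem}(N,c)\subseteq U$, and construct such a net. If there is one, then there is one that is minimal for $L$.*
3. *In a tame setting one can compute representatives of all $c$-partial-order behaviors of such minimal nets.*

*Proof.* Compute generators of $\mathcal R(L)$ by Lemma 4.2. List the finitely many nets with places in the set $Q$ of Lemma 5.1 and multiplicities at most $c$. Discard those outside $\mathcal K$, and call the remaining ones *candidates*.

For a candidate $N$, both $L\subseteq\mathcal P_{sem}(N,c)$ and $\mathcal P_{sem}(N,c)\subseteq U$ are decidable by Lemmas 3.1 and 4.3:

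- If $sem=ex$, use (b) for the first inclusion, and (a) or (b) for the second.
- In the setting $(\mathsf{Bnd},cau)$, the set $\mathcal P_{cau}(N,c)$ is regular. Use (a) for the first inclusion, and (a) or (c) for the second.
- In the setting $(\mathsf{All},cau)$, the sets $L$ and $U$ are regular. Use (c) for the first inclusion and (a) for the second.

Let $\mathcal B$ be the set of candidates that cover $L$. Splitting and thinning preserve $\mathcal K$ and add no runs, so $\mathcal B$ is a basis by Lemma 5.1. It is nonempty because $\{Z\}$ covers $L$. Moreover, if the behavior of some net of $\mathcal K$ lies between $L$ and $U$, then so does that of a member of $\mathcal B$.

Order $\mathcal B$ by inclusion of $c$-partial-order behaviors. A minimal member $N$ is minimal for $L$ in all of $\mathcal K$. Otherwise some covering net would have a strictly smaller behavior, and then so would a member of $\mathcal B$. Conversely, every minimal net of $\mathcal K$ has the behavior of a minimal member of $\mathcal B$. Every member of $\mathcal B$ lies above a minimal member, which completes item 2.

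In a tame setting the order on $\mathcal B$ is computable, by (b) if $sem=ex$ and by (a) if $\mathcal K=\mathsf{Bnd}$. This gives item 3. $\square$

**Proof of Theorem 1.1.** Item 2 follows from Lemmas 3.1 and 4.3(a). Item 1 is item 2 for $\neg\varphi$. Item 3 follows from Lemma 4.3(b) and (c). $\square$

**Proof of Theorem 1.2.** Items 1 and 3 are Lemma 7.1 with $U=\mathcal P(c,T)$. The equation $\mathcal P_{sem}(N,c)=L$ is the case $U=L$.

If some $N\in\mathcal K$ satisfies $\mathcal P_{sem}(N)=L$, then some member of the basis does. It remains to decide $\mathcal P_{sem}(N)\subseteq L$ for a given $N$. We claim that this is equivalent to $\mathcal P_{sem}(N,2c)\subseteq L$.

Let $\ell\in\mathcal P_{sem}(N)\setminus L$ have as few events as possible. If $\ell$ is nonempty, deleting a maximal event $v$ leaves a member of $L$, and hence a $c$-partial-order. The immediate predecessors of $v$ form an antichain in it, so there are at most $c$ of them. At most $c$ further paths cover $v$ and its incoming edges. So $\ell\in\mathcal P(2c,T)$, which proves the claim.

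Being a $c$-partial-order is MSO-definable: there are $c$ chains that cover the events and such that the two ends of each Hasse edge lie in a common chain. Thus $L$ is a regular subset of $\mathcal P(2c,T)$, and Lemma 4.3(a) applies with parameter $2c$. $\square$

**Proof of Theorem 1.3.** The set $L=\mathcal P(c,T,\varphi)\cap\mathcal P_{sem}(N,c)$ is a counter language. Apply Lemma 7.1 with $U=\mathcal P_{sem}(N,c)$. If $N\in\mathcal K$, then $N$ itself has its behavior between $L$ and $U$, so a minimal solution exists. $\square$

**Proof of Theorem 1.4.** Take the same $L$, and let $U=\mathcal P(c,T,\psi)$. Lemma 7.1 gives item 1. If $N$ is bounded, then $L$ is regular, and Lemma 7.1 gives item 2.

For item 3, note that the set $\mathcal B$ in the proof of Lemma 7.1 is a finite basis for any counter language $L$, whether or not we can compute it. So a repair exists if and only if some net satisfies (2). The halting problem for two-counter machines is undecidable [14], and Lemma 6.1 finishes the proof. $\square$

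**Proof of Theorem 1.5.** Apply Lemma 7.1 to the regular sets $L=\mathcal P(c,T,\varphi^{yes})$ and $U=\mathcal P(c,T,\neg\varphi^{no})$. $\square$

## 8 Conclusion

All five problems of [16] can be solved over the class of all bounded nets, with no bound on tokens or on repeated places in the input. Verification, exact synthesis and synthesis from contracts remain decidable for arbitrary nets under both semantics. Causal repair becomes undecidable when both the given and the synthesized net may be unbounded.

One case is not settled. In the setting $(\mathsf{All},cau)$ minimal nets exist, and for MSO specifications we compute a finite list that contains them up to behavior. We do not know whether a minimal member of this list, or a safest subsystem in this setting, can always be computed. We have also made no attempt to optimize complexity.

## Appendix: Proof of the Auxiliary Result

The asymptotic directions of VASS runs have been studied in greater generality; see [4] and the references there. We give a direct proof of what we need, using the pumping technique of reachability algorithms such as [13].

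**Proof of Proposition 4.1.** *Membership.* Given $p$, add two counters that accumulate the positive and the negative contributions to $\mathbf a\cdot p$. From a final state, allow a move to a fresh state that decrements the negative counter once. In the fresh state, allow the two new counters to be decremented together, and each old counter to be decremented separately. The fresh state is reachable with all counters zero if and only if $p\notin W^\circ$.

*The Karp–Miller graph.* Take the Karp–Miller tree [11], and merge each leaf that repeats an ancestor with that ancestor. The result is a computable finite graph $G$. Its nodes carry a state and a vector over $\mathbb N\cup\{\omega\}$, and every run labels a path from its root.

Along an edge $x\to x'$ with transition $\tau$, the transition is enabled at $x$, and $x'$ arises from $x+\tau$ by changing a set $J$ of finite coordinates to $\omega$. If $J\neq\emptyset$, the edge joins different strongly connected components and has a *pump*. This is a sequence of transitions that is enabled at $x+\tau$, returns to the same state, and has positive effect on $J$ and zero effect on the finite coordinates of $x'$. It is obtained by concatenating the tree paths that justified the new $\omega$'s.

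Let $\pi$ be a simple path from the root to a node with a final state. Let $S_1,\dots,S_m$ be the components it visits, in order. Let $Y_\pi$ be the monoid of vectors $y$ of natural numbers, indexed by the simple cycles $\gamma$ of these components, such that
$$e_i(y):=\sum_{\gamma\text{ in }S_1,\dots,S_i}y_\gamma\,\mathrm{eff}(\gamma)\ \ge\ 0\qquad(1\le i\le m).$$
Here $\mathrm{eff}$ is the effect on the counters. Put $e_0(y)=0$, and let $\mathrm{wt}(y)=\sum_\gamma y_\gamma\mathrm{wt}(\gamma)$ be the total weight. There are finitely many paths $\pi$, and each $Y_\pi$ has a computable finite generating set.

*Step 1: if $p\in W^\circ$ and $y\in Y_\pi$, then $\mathrm{wt}(y)\cdot p\ge0$.*

For $n\ge1$, choose a closed walk $\theta_i$ at the node where $\pi$ enters $S_i$. It traverses each simple cycle $\gamma$ of $S_i$ a total of $ny_\gamma$ times, and uses $O(1)$ further connecting edges. Insert $\theta_i^n$ into $\pi$ for every $i$. The resulting path $\rho_n$ has weight $n^2\mathrm{wt}(y)+O(n)$.

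The effect of each prefix of $\rho_n$ is within $O(n)$ of a convex combination of $n^2e_{i-1}(y)$ and $n^2e_i(y)$, for some $i$. So there is an integer $C\ge1$, independent of $n$, such that every prefix has effect at least $-Cn$ on every counter.

Let $\eta_1,\dots,\eta_q$ be the pumps of the edges of $\pi$, in order. Let $M$ bound the absolute effects of their prefixes on any counter. Insert $\eta_j^{n_j}$ after the corresponding edge, where
$$n_j=Cn+M(n_{j+1}+\dots+n_q)=O(n).$$

While a counter is finite in $G$, it has the recorded value and remains nonnegative during pumps. It also remains nonnegative during the pump $\eta_j^{n_j}$ of the edge that changes it to $\omega$. After that pump its value is always at least
$$-Cn+n_j-M(n_{j+1}+\dots+n_q)=0.$$
We obtain an accepting run of weight $n^2\mathrm{wt}(y)+O(n)$. Letting $n\to\infty$ proves Step 1.

*Step 2: finitely many further inequalities suffice.*

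Decompose the path of an accepting run into a simple path $\pi$ and simple cycles with multiplicities $z$. The *signature* of the run consists of $z$ and the counter vectors at the last visits to $S_1,\dots,S_m$. By Dickson's lemma, for each $\pi$ there are finitely many minimal signatures. Let $W_0$ be the finite set of weights of runs with these signatures.

Any run with path $\pi$ and multiplicities $z$ dominates a minimal signature, say with multiplicities $z'$. The differences between their counter vectors are the vectors $e_i(z-z')$, so $z-z'\in Y_\pi$. Every member of $W$ is therefore a member of $W_0$ plus some $\mathrm{wt}(y)$. By Step 1, $W^\circ$ is defined by the inequalities coming from $W_0$ and from the generators of the monoids $Y_\pi$.

*The algorithm.* Start with the inequalities $\mathrm{wt}(y)\cdot p\ge0$ for the generators $y$. Enumerate the accepting runs, adding the inequality given by each. Initially and after every addition, compute generators of the solution monoid and test them for membership in $W^\circ$. Stop when all of them pass.

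The solution monoid always contains $W^\circ$, so it equals $W^\circ$ when the algorithm stops. By Step 2, this happens at the latest when all of $W_0$ has been enumerated. $\square$
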